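# Markov Chain Variance Estimation Without the States: An Extrapolation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the asymptotic variance of a bounded function of a finite Markov chain when only the function values are recorded. For chains with at most $S$ states and mixing time at most $\tau$, the minimax mean-squared error (MSE) from $n$ values is shown to be of order
$$\frac{\tau^3}{n}\min\{S,\ \log(en/\tau)\}.$$
The $1/n$ rate therefore does not require seeing the states. Our estimator keeps $O(S)$ running averages and reads out its answer through a linear program. Every estimator that is quadratic in the data, including batch means and lag windows, pays the logarithm already on two-state chains.

For large state spaces, $S$ is replaced by the number of singular values of the $\tau$-step kernel needed to bring their product down to $n^{-1/2}$. At fixed mixing time, this gives the minimax rate for every decay profile of the singular values. We also determine the exact order of the cost of not knowing $S$.

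## 1 Introduction

Let $(X_k)$ be an irreducible, aperiodic Markov chain on a finite set, with transition matrix $P$ and stationary law $\pi$. For a function $f$ with stationary mean $\bar f$, the outputs $Y_k=f(X_k)$ satisfy
$$\frac1{\sqrt n}\sum_{k=1}^n (Y_k-\bar f)\Rightarrow N(0,\kappa).$$
The asymptotic variance $\kappa$ sets the width of Monte Carlo confidence intervals. It also measures the risk of a policy in average-reward reinforcement learning.

Agrawal, Prashanth and Maguluri [1] estimate $\kappa$ by linear stochastic approximation (SA) and prove an $O(1/n)$ bound on the MSE. Their table of known estimators shows a pattern. The two entries with rate $1/n$, regenerative simulation and linear SA, both read the state $X_k$. All other entries use only the outputs $Y_k$, and the best of them has rate $(\log n)/n$.

The distinction matters, because simulators often log only the quantity of interest, and an agent may see rewards without seeing a Markov state. This leads to our question: *does the $1/n$ rate require the states, and what is the best rate without them?*

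### 1.1 Contributions

1. We give a recursive estimator that uses only the outputs and has MSE $O(\tau^3\min\{S,\log(en/\tau)\}/n)$ for every $n\ge\tau$ and every initial law. We prove a matching lower bound, which holds even for reversible chains with binary outputs (Theorem 2.1).

2. We show that all quadratic estimators have worst-case MSE of order at least $\tau^3\log(en/\tau)/n$ on two-state chains (Theorem 2.2). For fixed $S$, the logarithm in the table of [1] thus comes from the form of those estimators.

3. We prove a bound that is free of $S$ and depends on the singular values of $P^\tau$. At fixed $\tau$ it is minimax for every singular value profile (Theorems 3.1 and 3.2).

4. We show that not knowing $S$ costs a factor of order $\log(e\Lambda)$, where $\Lambda=\min\{S,\log(en/\tau)\}$. We also give an estimator that knows neither $S$ nor $\tau$ and has MSE $O(1/n)$ on every finite chain (Section 4).

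### 1.2 Related Literature

**Table 1.** Estimators of $\kappa$.

| Estimator | Reads states | MSE |
|---|---|---|
| Batch means [2] | no | $O(n^{-2/3})$ |
| Flat-top windows [3], jackknifed batch means [4] | no | $O((\log n)/n)$ |
| Regenerative simulation [5] | yes | $O(1/n)$, asymptotically |
| Linear SA [1] | yes | $O(1/n)$; see Remark 2.1 |
| This work | no | $O(\tau^3\min\{S,\log(en/\tau)\}/n)$, minimax |

**Output analysis.** The $(\log n)/n$ upper bound is classical for geometrically decaying autocovariances [3, 4]. Berg and Song [6] use the shape of the autocovariance sequence of a reversible chain to build a nonlinear estimator. Our upper bounds do not use reversibility.

**Parametric fits.** The outputs of a finite chain have ARMA autocovariances, and fitting such models to simulation output is an old idea [7]. At a fixed, identifiable model it gives root-$n$ asymptotics, with variance roughly proportional to the model order [8]. The reproducing kernel in Lemma B.3 is the one behind the variance formulas of [9].

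Those asymptotics are not uniform when modes merge or become faint. Hidden Markov parameters are likewise hard to learn near independence [10], and we follow [10] in bounding divergences through the prediction filter. Our bounds are uniform over these degenerate cases. To our knowledge, the uniform rates and the lower bounds below are new.

**Adaptive filters and extrapolation.** Fitting a norm-constrained filter to the data, and analysing it by commuting it with an oracle filter, is an idea of Nemirovski; see [11]. Related schemes accelerate optimization methods [12]. The denoising bounds of [11] carry logarithmic factors. We avoid them by filtering partial sums of autocovariances, whose errors obey a random-walk maximal inequality. Products of singular values appear in the analysis of Krylov methods [13].

### 1.3 Setup and Asymptotic Variance

Throughout, $|f|\le1$, the law of $X_0$ is arbitrary, and $n\ge\tau\ge1$ are integers. The mixing time is at most $\tau$, meaning
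$$\max_x\|P^\tau(x,\cdot)-\pi\|_{TV}\le\tfrac14 .$$
An *estimator* is a function of $Y_1,\dots,Y_n$. For a class $\mathcal C$ of chains, each with its own $f$ and initial law, set
$$\mathcal R_n(\mathcal C)=\inf_{\hat\kappa}\sup_{\mathcal C}\mathbb E(\hat\kappa-\kappa)^2 .$$
The class $\mathcal C(S,\tau)$ consists of the chains with at most $S$ states, where $S\ge2$.

The letters $c,C$ denote positive universal constants. We write $\|\cdot\|_p$ for norms of random variables, $|\cdot|_p$ for norms of sequences, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.

The Dobrushin coefficient $\operatorname{Dob}(K)$ of a stochastic matrix $K$ is the largest total variation distance between two rows. The matrix contracts by this factor both the oscillation of functions and the $\ell_1$ norm of measures of total mass zero.

Put $R=P^\tau$, so that $\operatorname{Dob}(R)\le\frac12$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $R$ on the mean-zero subspace of $L^2(\pi)$, padded with zeros.

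Split the data into $N=\lfloor n/\tau\rfloor$ batches, and define
$$Z_t=\frac1\tau\sum_{k=(t-1)\tau+1}^{t\tau}Y_k,\qquad G_t=Z_t-\bar f,$$
$$\Gamma_k=\mathbb E_\pi[G_1G_{1+k}],\qquad s_j=\Gamma_0+2\sum_{k=1}^j\Gamma_k .$$
Let $\mathcal F_t$ be the history up to time $t\tau$. The covariance series for the asymptotic variance gives $\kappa=\tau s_\infty$.

**Proposition 1.1.** There is a function $w$ with $\pi(w)=0$ and $|w|\le4$ such that the following hold.

(a) We have $|\mathbb E[G_{t+k}\mid\mathcal F_t]|\le2^{2-k}$ for $k\ge1$, and $\xi_t=G_t+w(X_{t\tau})-w(X_{(t-1)\tau})$ is a martingale difference sequence.

(b) For $j\ge0$, $\ s_\infty-s_j=2\,\mathbb E_\pi[Z_1\,(R^jw)(X_\tau)]$. In particular, $0\le\kappa\le9\tau$.

(c) $\sigma_1^2\le\operatorname{Dob}(R)\le\frac12$.

*Proof.* Let $v(x)=\mathbb E[G_1\mid X_0=x]$. It has mean zero and oscillation at most 2, so $|R^iv|\le2^{1-i}$. Also $\mathbb E[G_{t+k}\mid\mathcal F_t]=(R^{k-1}v)(X_{t\tau})$. The function $w=\sum_{i\ge0}R^iv$ solves the Poisson equation $w-Rw=v$, which gives (a).

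Summing $\Gamma_k=\mathbb E_\pi[Z_1(R^{k-1}v)(X_\tau)]$ over $k>j$ gives (b).

Finally, $\sigma_1^2$ is an eigenvalue of $R^*R$ with a nonconstant eigenfunction. The adjoint $R^*$ is stochastic, so $R^*R$ contracts oscillations by $\operatorname{Dob}(R)$. This gives (c). ∎

## 2 Variance Estimation: A Bounded Number of States

Truncating the covariance series at lag $j$ leaves a bias that decays geometrically, and costs a variance of order $j/N$. Balancing the two produces the logarithm.

By Proposition 1.1(b), however, the bias satisfies a linear recurrence of order less than $S$. A suitable combination of $O(S)$ truncations therefore has no bias at all. The algorithm learns such a combination from the data.

### 2.1 The Algorithm

For $q\in\mathbb R^{m+1}$ and a sequence $s$, write $(q*s)_j=\sum_{i=0}^mq_is_{i+j}$. Define
$$\mathcal Q_m=\Big\{q\in\mathbb R^{m+1}:\ \sum_iq_i=1,\ |q|_1\le2\Big\}.$$

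> **Algorithm 1: Estimating $\kappa$ from outputs**
>
> **Input:** batch size $\tau$ and order $d$. Set $m=20d$.
>
> **Initialization:** $\bar Z=A_0=\dots=A_{2m}=0$, and $Z_t=0$ for $t\le0$.
>
> **After batch $t$,** update
> $$\bar Z\leftarrow\bar Z+\tfrac1t(Z_t-\bar Z),\qquad A_k\leftarrow A_k+\tfrac1t(Z_tZ_{t-k}-A_k)\quad(0\le k\le2m).$$
>
> **Read-out:**
> 1. Set $\hat\Gamma_k=A_k-\bar Z^2$ and $\hat s_j=\hat\Gamma_0+2\sum_{k=1}^j\hat\Gamma_k$ for $0\le j\le2m$.
> 2. Choose $\hat q\in\mathcal Q_m$ to minimize $\operatorname{res}(q)=\max_{0\le j\le m}|(q*\hat s)_j-(q*\hat s)_0|$.
> 3. Return $\hat\kappa_{\tau,d}=\tau(\hat q*\hat s)_0$, clipped to $[0,9\tau]$.

**Choosing the filter.** Step 2 is a linear program with $O(d)$ variables and constraints. It seeks the combination of truncations that changes least when all the truncation points are shifted. The result is a lag-window estimator whose weights $\sum_{i\ge k}\hat q_i$ depend on the data.

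**Cost.** The recursion stores $O(d)$ numbers and does $O(d)$ work per batch. The linear program is solved only when an estimate is requested.

### 2.2 Convergence Rates

**Theorem 2.1.** Let $\Lambda=\min\{S,\log(en/\tau)\}$. Then
$$c\,\frac{\tau^3\Lambda}{n}\le\mathcal R_n(\mathcal C(S,\tau))\le C\,\frac{\tau^3\Lambda}{n}.$$
Algorithm 1 attains the upper bound with $d=\min\{S,\lfloor\log_2(2N)\rfloor\}$. The lower bound holds even for stationary reversible chains with outputs in $\{-1,1\}$.

The upper bound is a special case of Theorem 3.1 below. The lower bound is proved in Appendix B.2.

*Remark 2.1.* The coefficient of the leading term in [1, Theorem 2.1(b)] is at least $c\Delta_1^{-4}$. Here $\Delta_1$ is the least eigenvalue, on the orthogonal complement of the constants, of the symmetric part of $\operatorname{diag}(\pi)(I-P)$. Taking the trace shows that $\Delta_1\le1/(S-1)$.

At bounded mixing time, Theorem 2.1 thus lowers the coefficient from order at least $S^4$ to order $S$, while using less information. For nearly periodic chains $\tau$ can be large although $\Delta_1$ is not small, so neither bound dominates everywhere.

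*Remark 2.2.* The run length need not be known in advance. One can run the recursion with $d=S$ and use only the required lags at read-out.

### 2.3 Quadratic Estimators

Call an estimator *quadratic* if it is a polynomial of degree at most two in $Y_1,\dots,Y_n$. Its coefficients may depend on $n$ and $\tau$. With deterministic tuning, this covers batch means and their overlapping, recursive and jackknifed versions. It also covers lag windows and the area estimators of standardized time series.

**Theorem 2.2.** Every quadratic estimator satisfies
$$\sup_{\mathcal C(2,\tau)}\mathbb E(\hat\kappa-\kappa)^2\ge c\,\frac{\tau^3\log(en/\tau)}{n}.$$

The proof is in Appendix B.3.

## 3 Variance Estimation: Large State Spaces

A chain with many states may still carry its memory in a few directions. Algorithm 1 benefits from this without being given features. For a nonincreasing sequence $\alpha$ in $[0,2^{-1/2}]$, define the *effective order*
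$$d_N(\alpha)=\min\{d\ge1:\ \alpha_1\cdots\alpha_d\le N^{-1/2}\}.$$
It is at most $\bar d:=\lfloor\log_2(2N)\rfloor$. On $\mathcal C(S,\tau)$ we have $\sigma_S=0$, so $d_N(\sigma)\le\min\{S,\bar d\}$.

### 3.1 Convergence Rates

**Theorem 3.1.** Consider any finite chain with mixing time at most $\tau$.

(a) If $p\ge4$ and $p(40d)^4\le N$, then
$$\|\hat\kappa_{\tau,d}-\kappa\|_p\le C\tau\Big(\sqrt{pd/N}+\sigma_1\cdots\sigma_d\Big).$$

(b) If $d_N(\sigma)\le d\le\bar d$, then $\mathbb E(\hat\kappa_{\tau,d}-\kappa)^2\le C\tau^3d/n$.

Let $\mathcal C(\alpha,\tau)$ consist of the finite chains, of any size, with mixing time at most $\tau$ and $\sigma_i\le\alpha_i$ for all $i$.

**Theorem 3.2.** For every such profile $\alpha$,
$$c\,\frac{d_n(\alpha)}n\le\mathcal R_n(\mathcal C(\alpha,\tau))\le C\,\frac{\tau^3d_n(\alpha)}n .$$

The upper bound is Theorem 3.1(b) with $d=d_N(\alpha)\le d_n(\alpha)$. The lower bound is proved in Appendix B.2. For fixed $\tau$ and $\alpha$, we obtain the following rates.

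| Profile | Minimax MSE |
|---|---|
| $\alpha_i=0$ eventually | $1/n$ |
| $\alpha_i=e^{-i}$ | $\sqrt{\log n}/n$ |
| $\alpha_i=\frac12i^{-\beta}$, $\beta>0$ | $\log n/(n\log\log n)$ |
| $\alpha_i=\frac12$ | $(\log n)/n$ |

In general, the minimax MSE is $o((\log n)/n)$ if and only if $\alpha_i\to0$.

### 3.2 Proof of Theorem 3.1

The proof has two steps. The first is deterministic, and bounds the error in terms of
$$\mathcal E_M=\max_{0\le j\le M}|\hat s_j-s_j|.$$
The second bounds the moments of $\mathcal E_M$.

#### 3.2.1 Step 1: Extrapolation Removes the Bias

For $q\in\mathcal Q_m$, put $\operatorname{bias}(q)=\max_{0\le j\le m}|(q*s)_j-s_\infty|$.

**Lemma 3.3.** For every $q\in\mathcal Q_m$,
$$|(\hat q*\hat s)_0-s_\infty|\le6\operatorname{bias}(q)+12\,\mathcal E_{2m}.$$

*Proof.* Let $b=\operatorname{bias}(q)+2\mathcal E_{2m}$. Then $|(q*\hat s)_j-s_\infty|\le b$ for $0\le j\le m$. Hence $\operatorname{res}(\hat q)\le\operatorname{res}(q)\le2b$. Now consider
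$$T=\sum_i\hat q_i\,(q*\hat s)_i=\sum_jq_j\,(\hat q*\hat s)_j .$$
The first expression gives $|T-s_\infty|\le2b$. The second gives $|T-(\hat q*\hat s)_0|\le2\operatorname{res}(\hat q)\le4b$. ∎

**Lemma 3.4.** If $m=20d$, then some $q\in\mathcal Q_m$ has $\operatorname{bias}(q)\le9\,\sigma_1\cdots\sigma_d$.

*Proof.* Identify $q$ with the polynomial $\sum_iq_iz^i$. By Proposition 1.1(b),
$$\operatorname{bias}(q)\le2\|q(R)w\|_\pi. \tag{1}$$

*A polynomial that nearly annihilates $w$.* We first find a real monic $\chi$ of degree $d$, with all roots in $|z|\le\frac34$, such that
$$\|\chi(R)w\|_\pi\le\sigma_1\cdots\sigma_d\,\|w\|_\pi. \tag{2}$$
Let $\mathcal K=\operatorname{span}(w,Rw,\dots,R^{d-1}w)$, with orthogonal projection $\Pi$. Let $\chi$ be the characteristic polynomial of $\Pi R|_{\mathcal K}$, multiplied by $z^{d-\dim\mathcal K}$. Its roots have modulus at most $\sigma_1\le\frac34$.

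If $\dim\mathcal K<d$, then $\mathcal K$ is invariant under $R$, and $\chi(R)w=0$. Otherwise, $(\Pi R)^jw=\Pi R^jw$ for $j\le d$, so the Cayley–Hamilton theorem gives $\Pi\chi(R)w=0$. Thus $\chi(R)w=(I-\Pi)R^dw$. In terms of volumes of parallelepipeds,
$$\|\chi(R)w\|_\pi=\frac{\operatorname{vol}(w,\dots,R^dw)}{\operatorname{vol}(w,\dots,R^{d-1}w)}\le\|w\|_\pi\frac{\operatorname{vol}(Rw,\dots,R^dw)}{\operatorname{vol}(w,\dots,R^{d-1}w)}.$$
The map $R$ multiplies $d$-dimensional volumes by at most $\sigma_1\cdots\sigma_d$, which proves (2).

*A multiple with small coefficients.* Divide $z^m=u(z)\chi(z)+g(z)$, where $\deg g<d$. Let $\mu_1,\dots,\mu_d$ be the roots of $\chi$, and let $\mathsf h_k$ be the complete homogeneous symmetric polynomial of degree $k$. Newton's interpolation formula gives
$$g(z)=\sum_{j<d}\mathsf h_{m-j}(\mu_1,\dots,\mu_{j+1})\prod_{i\le j}(z-\mu_i),\qquad u(z)=\mathsf h_{m-d}(\mu_1,\dots,\mu_d,z).$$
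In $j+1$ variables, $\mathsf h_{m-j}$ has $\binom mj$ monomials. Since $(7/8)^{20}<1/14$, the binomial theorem gives
$$|g|_1\le\sum_{j<d}\binom mj\Big(\frac34\Big)^{m-j}\Big(\frac74\Big)^j\le14^{d-1}\Big(\frac78\Big)^m\le\frac1{14}.$$
Similarly, on mean-zero functions,
$$\|u(R)\|\le\binom md\Big(\frac34\Big)^{m-d}\le8^d\Big(\frac78\Big)^m\le1 .$$

Take $q=(z^m-g)/(1-g(1))=u\chi/(1-g(1))$. It is real, with $q(1)=1$ and $|q|_1\le15/13$. By (1) and (2), its bias is at most $2\cdot\frac{14}{13}\cdot4\,\sigma_1\cdots\sigma_d$. ∎

#### 3.2.2 Step 2: Bounding the Sampling Error

**Lemma 3.5.** If $M\ge1$, $p\ge4$ and $pM^4\le N$, then $\|\mathcal E_M\|_p\le C\sqrt{pM/N}$.

This lemma is proved in Appendix A. Clipping cannot increase the error, so Lemmas 3.3–3.5 with $M=40d$ prove Theorem 3.1(a).

For part (b), the condition $4(40\bar d)^4\le N$ holds once $N$ exceeds a universal constant. In that case (a) applies with $p=4$, and $N\ge n/(2\tau)$. For smaller $N$, the bound $|\hat\kappa_{\tau,d}-\kappa|\le9\tau$ suffices. ∎

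## 4 Unknown Order and Mixing Time

We select the order by Lepski's method [14], in the form that intersects intervals [15]. Given estimates $\hat\kappa_1,\dots,\hat\kappa_L$ and radii $t_l$, set $I_l=[\hat\kappa_l-t_l,\hat\kappa_l+t_l]$. Find the least $l$ for which $I_l\cap\dots\cap I_L$ is nonempty, and let $\tilde\kappa$ be the midpoint of that intersection. Below, $C_0$ is a sufficiently large universal constant.

**Theorem 4.1.**

(a) Take $\hat\kappa_l=\hat\kappa_{\tau,2^l}$, $\ t_l=C_0\tau\sqrt{l2^l/N}$ and $L=\max\{1,\lceil\log_2\bar d\rceil\}$, and clip $\tilde\kappa$ to $[0,9\tau]$. Every finite chain with mixing time at most $\tau$ satisfies
$$\mathbb E(\tilde\kappa-\kappa)^2\le C\,\frac{\tau^3}n\,d_N(\sigma)\log\big(e\,d_N(\sigma)\big).$$
On $\mathcal C(S,\tau)$ this is at most $C\tau^3\Lambda\log(e\Lambda)/n$.

(b) Take $\hat\kappa_l=\hat\kappa_{2^l,2^l}$, $\ t_l=C_0\sqrt{l16^l/n}$ and $L=\lfloor\frac18\log_2n\rfloor$. This estimator uses neither $S$ nor $\tau$. On $\mathcal C(S,\tau)$, for $n\ge C(S+\tau)^8$,
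$$\mathbb E(\tilde\kappa-\kappa)^2\le C\,\frac{(S+\tau)^4\log(S+\tau)}n .$$

The extra logarithm in part (a) cannot be removed.

**Theorem 4.2.** Suppose an estimator has MSE at most $A\tau^3/n$ on $\mathcal C(2,\tau)$, where $A\ge1$. Then
$$\sup_{\mathcal C(S,\tau)}\mathbb E(\hat\kappa-\kappa)^2\ge c\,\frac{\tau^3\Lambda}n\log\Big(e+\frac\Lambda A\Big).$$

Theorem 4.1 is proved in Appendix C, and Theorem 4.2 in Appendix B.4.

## 5 Conclusions and Future Work

The asymptotic variance of a finite chain can be estimated at rate $1/n$ from its outputs alone. Quadratic estimators cannot achieve this uniformly, but a lag window chosen by a linear program can. The worst-case gain over $(\log n)/n$ begins only when $\log(n/\tau)$ exceeds a multiple of $S$, and Theorem 2.1 shows that no output-only estimator gains earlier. Three questions remain open.

- Theorem 2.1 is sharp in all three parameters, whereas Theorem 3.2 is sharp only at fixed $\tau$. The joint dependence on $\tau$ and $\alpha$ is not determined here.
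- Theorem 4.1(b) has the optimal order in $n$, but we do not claim that its dependence on $S$ and $\tau$ is optimal.
- We have not optimized constants. Practical choices of the filter length and of $C_0$ need further study.

## Appendix A. Proof of Lemma 3.5

Write $F^\circ=F-\mathbb EF$, and set $G_t=0$ for $t\le0$. We use two standard inequalities, valid for $p\ge2$.

First, martingale differences $\eta_t$ satisfy the Burkholder–Rosenthal inequality [16, Theorem 4.1]:
$$\Big\|\sum_t\eta_t\Big\|_p\le C\sqrt p\,\Big\|\sum_t\mathbb E[\eta_t^2\mid\mathcal F_{t-1}]\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_t|\eta_t|\big\|_p. \tag{3}$$

Second, let $F$ be a function of the $N$ blocks $(X_{(t-1)\tau+1},\dots,X_{t\tau})$ that changes by at most $a$ when one block is changed. Then
$$\|F^\circ\|_p\le Ca\sqrt{pN}. \tag{4}$$
Indeed, two copies of the chain can be coupled to agree from the end of their $k$th block onward with probability at least $1-2^{-k}$. Changing one block therefore changes at most three blocks in expectation. The Doob martingale of $F$ has increments bounded by $3a$, and Azuma's inequality gives (4).

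**Removing the mean.** Let $\bar G=N^{-1}\sum_{t=1}^NG_t$. Expanding $Z_t=G_t+\bar f$ gives
$$\Big|\hat\Gamma_k-\frac1N\sum_{t=1}^NG_tG_{t-k}+\bar G^2\Big|\le\frac{5k}N .$$
The law of $X_{(t-1)\tau}$ is within $2^{1-t}$ of $\pi$ in total variation. Hence $|\mathbb E[G_tG_{t+k}]-\Gamma_k|\le C2^{-t}$ for $t\ge1$. With $T_j=\sum_{t=1}^NG_t\sum_{k=1}^jG_{t-k}$, it follows that
$$\mathcal E_M\le\frac1N\Big|\Big(\sum_{t=1}^NG_t^2\Big)^\circ\Big|+(2M+1)\bar G^2+\frac{CM^2}N+\frac2N\max_{j\le M}|T_j^\circ| .$$
By (4) and $|\mathbb E\bar G|\le4/N$, the first three terms have total $L^p$ norm at most
$$C\big(\sqrt{p/N}+pM/N+M^2/N\big)\le C\sqrt{pM/N}.$$

**Using the Poisson equation.** Fix $0\le i<j\le M$. Put $U_t=\sum_{k=i+1}^jG_{t-k}$ and $w_t=w(X_{t\tau})$. The variable $U_t$ is $\mathcal F_{t-1}$-measurable, with $|U_t|\le2M$ and $U_1=0$. Proposition 1.1(a) and summation by parts give
$$T_j-T_i=\sum_{t=1}^N\xi_tU_t+\sum_{t=1}^Nw_t(G_{t-i}-G_{t-j})-w_NU_{N+1}.$$
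The last term is at most $8M$ in absolute value. The middle sum satisfies (4) with a universal $a$.

For the first sum, Proposition 1.1(a) gives $\mathbb EU_t^2\le C(j-i)$. Also, $\sum_tU_t^2$ satisfies (4) with $a=8M^2$. Since $pM^4\le N$,
$$\Big\|\sum_{t=1}^NU_t^2\Big\|_{p/2}\le CN(j-i)+CM^2\sqrt{pN}\le CN(j-i).$$
Apply (3), using $|\xi_t|\le10$ and $pM\le\sqrt{pN}$. Together, these bounds give
$$\|T_j^\circ-T_i^\circ\|_p\le C\sqrt{pN(j-i)}.$$

**Chaining.** Each $T_j^\circ$ is a sum of increments over dyadic intervals, with at most one interval of each length $2^l\le M$. There are at most $M2^{-l}$ intervals of length $2^l$. As $p\ge4$,
$$\Big\|\max_{j\le M}|T_j^\circ|\Big\|_p\le C\sum_{2^l\le M}(M2^{-l})^{1/p}\sqrt{pN2^l}\le C\sqrt{pNM}.\qquad∎$$

## Appendix B. Proofs of the Lower Bounds

We use Le Cam's two-point bound in the following form. If two output laws have Kullback–Leibler divergence at most $\frac12$, then every estimator has MSE at least $(\kappa-\kappa')^2/16$ under one of them.

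We also use the fact that two signs with means $\mu,\mu'$, where $|\mu'|\le\frac12$, have divergence at most $(\mu-\mu')^2/(1-\mu'^2)\le2(\mu-\mu')^2$.

### B.1 Auxiliary Lemmas

Call a chain *fast* if it is stationary and irreducible, has Dobrushin coefficient at most $\frac14$, and has mean-zero outputs in $\{-1,1\}$.

An example is the symmetric chain $\mathsf T_\lambda$ on $\{-1,1\}$ with second eigenvalue $\lambda\in[0,\frac14]$ and $f(x)=x$. It has $\kappa=1+2\sum_{k\ge1}\lambda^k$. In this appendix, $N$ denotes the number of outputs observed from a fast chain.

**Lemma B.1 (slowing down).** For each estimator $\hat\kappa$ there are an integer $N\in[2n/\tau,5n/\tau]$ and an estimator $\check\kappa$ based on $N$ outputs with the following property. Every fast chain has a slowed version, on the same states and with mixing time at most $\tau$, such that
$$\mathbb E_{\rm slow}(\hat\kappa-\kappa_{\rm slow})^2\ge\frac{\tau^2}8\,\mathbb E_{\rm fast}(\check\kappa-\kappa_{\rm fast})^2 .$$
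Slowing preserves stationarity and reversibility. If $\hat\kappa$ is quadratic, so is $\check\kappa$.

*Proof.* Let $\phi=\min\{1,2/\tau\}$, and replace $P$ by $(1-\phi)I+\phi P$. The $\tau$th power of this matrix has Dobrushin coefficient at most $(1-3\phi/4)^\tau\le\frac14$.

If $V-PV=f$, then $\kappa=2\pi(fV)-\pi(f^2)$ [1, Proposition 1.1]. Slowing replaces $V$ by $V/\phi$, so $\kappa_{\rm slow}+1=(\kappa_{\rm fast}+1)/\phi$.

The slow outputs are obtained from the fast ones by an independent clock that advances with probability $\phi$ at each step. With probability at least $\frac12$, the clock uses at most $N=1+\lfloor2\phi n\rfloor$ fast outputs. Define $\check\kappa$ by averaging $\phi(\hat\kappa+1)-1$ over the clock, conditionally on this event. By Jensen's inequality, its MSE is at most $2\phi^2$ times that of $\hat\kappa$. Averaging preserves quadratic polynomials. ∎

A *source* is a stationary irreducible chain $(H_t)$ together with a function $h$. Its kernel $K$ and stationary law $\varpi$ must satisfy $\operatorname{Dob}(K)\le\frac14$, $|h|\le1$ and $\varpi(h)=0$. Its autocovariances $\gamma_k=\mathbb E[h(H_0)h(H_k)]$ then obey $|\gamma_k|\le4^{-k}$.

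Given the source and $\varepsilon\le\frac12$, draw conditionally independent signs $Y_t$ with means $\varepsilon h(H_t)$. Then $(H_t,Y_t)$ is a fast chain with output $Y_t$, and
$$\kappa=1+2\varepsilon^2\sum_{k\ge1}\gamma_k .$$
It has twice as many states as the source. Its rank and Dobrushin coefficient are at most those of $K$, and it is reversible if $K$ is.

**Lemma B.2 (faint sources).** Take two sources, let $\delta=(\gamma_k-\gamma_k')_{k\ge1}$, and let $0<\eta\le N|\delta|_2^6$. For a suitable $\varepsilon$, the laws of $N$ outputs have divergence at most $\eta$, and
$$(\kappa-\kappa')^2=\frac{\eta}{6N}\cdot\frac{(\sum_k\delta_k)^2}{|\delta|_2^2}.$$

*Proof.* Fix outputs $y_1,y_2,\dots$, and let $\rho_t$ be the law of $H_t$ given $y_1,\dots,y_{t-1}$. Bayes' rule gives
$$\rho_{t+1}=(\rho_t+\varepsilon y_t\zeta_t)K,\qquad\zeta_t(z)=\frac{\rho_t(z)\,(h(z)-\rho_t(h))}{1+\varepsilon y_t\rho_t(h)}.$$
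Since $\rho_1=\varpi$,
$$\rho_t-\varpi=\varepsilon\sum_{k=1}^{t-1}y_{t-k}\,\zeta_{t-k}K^k. \tag{5}$$
Each $\zeta_t$ has total mass zero and $|\zeta_t|_1\le2$. Hence $|\rho_t-\varpi|_1\le\varepsilon$ and $|\rho_t(h)|\le\varepsilon$.

Let $\zeta(z)=\varpi(z)h(z)$. The identity
$$\zeta_t-\zeta=(\rho_t-\varpi)\cdot h-\rho_t(h)\rho_t-\varepsilon y_t\rho_t(h)\zeta_t,$$
in which the first product is pointwise, shows that $|\zeta_t-\zeta|_1\le3\varepsilon$. We also have $\zeta K^kh=\gamma_k$. By (5), the predictive mean $\varepsilon\rho_t(h)$ of $Y_t$ satisfies
$$\Big|\varepsilon\rho_t(h)-\varepsilon^2\sum_{k=1}^{t-1}\gamma_ky_{t-k}\Big|\le3\varepsilon^3\sum_{k\ge1}4^{-k}=\varepsilon^3 .$$

The covariance matrix of the outputs has norm at most $1+2\varepsilon^2\sum_{k\ge1}|\gamma_k|\le2$. By the chain rule, the divergence is therefore at most
$$\sum_{t=1}^N\Big(4\varepsilon^4\,\mathbb E\Big(\sum_{k=1}^{t-1}\delta_kY_{t-k}\Big)^2+16\varepsilon^6\Big)\le8N\varepsilon^4|\delta|_2^2+16N\varepsilon^6 .$$
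Choose $\varepsilon^4=\eta/(24N|\delta|_2^2)$. Then $\varepsilon\le|\delta|_2/2\le\frac12$, and the last display is at most $\eta$. Finally, $\kappa-\kappa'=2\varepsilon^2\sum_k\delta_k$. ∎

**Lemma B.3.** Let $r\ge1$ and $0<\theta\le\frac14$. There are $\lambda_1,\dots,\lambda_r\in(0,\theta]$ and reals $a_i$ with $\sum_i|a_i|=1$ such that the sequence $\delta_k=\sum_ia_i\lambda_i^k$, $k\ge1$, satisfies
$$\sum_k\delta_k\ge\sqrt r\,|\delta|_2,\qquad|\delta|_2\ge\theta^{3r}.$$

*Proof.* Put $\lambda_i=\frac\theta2(1+\frac ir)$, and define
$$B(z)=\prod_{i=1}^r\frac{z-\lambda_i}{1-\lambda_iz},\qquad g(z)=\frac{1-B(z)}{1-z}=\sum_{k\ge0}g_kz^k .$$
The rational function $g$ is regular at 1 and vanishes at infinity. Its partial fraction expansion is
$$g(z)=\sum_i\frac{\beta_i}{1-\lambda_iz},\qquad\beta_i=(1+\lambda_i)\prod_{j\ne i}\frac{1-\lambda_i\lambda_j}{\lambda_i-\lambda_j}.$$
Because $B(\lambda_i)=0$,
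$$\sum_kg_k^2=\sum_i\beta_ig(\lambda_i)=\sum_i\frac{\beta_i}{1-\lambda_i}=g(1)=B'(1)=\sum_i\frac{1+\lambda_i}{1-\lambda_i}\ge r .$$
Moreover,
$$W:=\sum_i\frac{|\beta_i|}{\lambda_i}\le\frac5{2\theta}\sum_i\frac{(2r/\theta)^{r-1}}{(i-1)!\,(r-i)!}=\frac5{2\theta}\cdot\frac{(4r/\theta)^{r-1}}{(r-1)!}\le\Big(\frac{4e}\theta\Big)^r\le\theta^{-3r}.$$
Take $a_i=\beta_i/(\lambda_iW)$. Then $\delta_k=g_{k-1}/W$, so $\sum_k\delta_k=g(1)/W$ and $|\delta|_2=\sqrt{g(1)}/W$. ∎

**Lemma B.4 (a hard pair).** Let $r\ge1$, $0<\theta\le\frac14$ and $N\ge\theta^{-18r}$. There are two reversible fast chains such that every estimator based on $N$ outputs has MSE at least $cr/N$ on one of them. Both have at most $8r$ states, Dobrushin coefficient at most $\theta$, and rank at most $3r$ on mean-zero functions.

*Proof.* Take $a_i$ and $\lambda_i$ from Lemma B.3. Set $p_i=\max\{a_i,0\}$ for $i\ge1$, and let $p_0=1-\sum_{i\ge1}p_i$ and $\lambda_0=0$.

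The first source has states $(i,x)$ with $p_i>0$ and $x=\pm1$. From $(i,x)$ it stays put with probability $\lambda_i$. Otherwise it draws a new state from the law $\nu(j,x')\propto p_j(1-\lambda_j)$. This chain is reversible for $\varpi(i,x)=p_i/2$, and every row dominates $(1-\theta)\nu$. With $h(i,x)=x$, its autocovariances are $\gamma_k=\sum_ip_i\lambda_i^k$.

Build the second source in the same way from $\max\{-a_i,0\}$. The difference of the autocovariances is the sequence $\delta$ of Lemma B.3. Apply Lemma B.2 with $\eta=\frac12$, and then Le Cam's bound. Each source has at most $2r+2$ states, which gives the claims on size and rank. ∎

### B.2 Lower Bounds in Theorems 2.1 and 3.2

**Theorem 2.1.** Take $N$ from Lemma B.1, and set
$$r=\big\lfloor\min\{S/8,\ (\log_4N)/18\}\big\rfloor, \tag{6}$$
so that $r+1\ge c\Lambda$. If $r\ge1$, Lemma B.4 with $\theta=\frac14$ gives MSE at least $cr/N$ for $\check\kappa$.

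If $r=0$, compare $\mathsf T_\lambda$ with $\mathsf T_0$ for $\lambda=1/(4\sqrt N)$. The divergence is at most $2N\lambda^2\le\frac12$, and the asymptotic variances differ by at least $2\lambda$. This gives MSE at least $c/N$.

In both cases Lemma B.1 yields $c\tau^3\Lambda/n$. ∎

**Theorem 3.2.** Let $r=\lfloor(d_n(\alpha)-1)/39\rfloor$, and suppose first that $r\ge1$. Put $\theta=\alpha_{3r}^4\le\frac14$. Since $\alpha$ is nonincreasing and $39r<d_n(\alpha)$,
$$\theta^{18r}=\alpha_{3r}^{72r}\ge\prod_{i=3r+1}^{39r}\alpha_i^2\ge\prod_{i=1}^{39r}\alpha_i^2>\frac1n .$$
So Lemma B.4 applies with $N=n$. By Proposition 1.1(c), its chains have $\sigma_1\le\sqrt\theta\le\alpha_{3r}$. They also have $\sigma_i=0$ for $i>3r$. They therefore belong to $\mathcal C(\alpha,\tau)$, and the risk is at least $cr/n\ge c'd_n(\alpha)/n$.

If $r=0$, then $d_n(\alpha)\le39$. Compare independent signs with means $\frac12$ and $\frac12-\frac1{4\sqrt n}$. All their $\sigma_i$ vanish, the divergence is at most $\frac18$, and the variances differ by at least $c/\sqrt n$. Le Cam's bound finishes the proof. ∎

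### B.3 Proof of Theorem 2.2

On sign data, the estimator of Lemma B.1 has the form
$$\check\kappa=b_0+\sum_ib_iY_i+\sum_{i<j}b_{ij}Y_iY_j .$$
Put $\omega_k=\frac12\sum_ib_{i,i+k}$ for $k\ge1$. Let $\mathcal R$ be the largest MSE of $\check\kappa$ over the chains $\mathsf T_\lambda$, $0\le\lambda\le\frac14$.

Under $\mathsf T_0$ the monomials are orthonormal. By the Cauchy–Schwarz inequality,
$$\mathcal R\ge\sum_{i<j}b_{ij}^2\ge4|\omega|_2^2/N .$$
Under $\mathsf T_\lambda$ the bias is $b_0-1+2\sum_k(\omega_k-1)\lambda^k$. Subtracting the bias at $\lambda=0$ shows that $|\sum_k(\omega_k-1)\lambda^k|\le\sqrt{\mathcal R}$.

Take $\delta$ from Lemma B.3 with $\theta=\frac14$. Since $\sum_i|a_i|=1$,
$$\sqrt r\,|\delta|_2\le\sum_k\delta_k\le\sum_k\omega_k\delta_k+\sqrt{\mathcal R}\le\tfrac12|\delta|_2\sqrt{N\mathcal R}+\sqrt{\mathcal R}.$$
Thus $\sqrt r\le\sqrt{\mathcal R}\,(\frac12\sqrt N+64^r)$. Choosing $r=\max\{1,\lfloor\log_{64}\sqrt N\rfloor\}$ gives $\mathcal R\ge c\log(eN)/N$. Now apply Lemma B.1. ∎

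### B.4 Proof of Theorem 4.2

We use a constrained risk argument in the manner of [17]. If $\Lambda/A$ is below a universal constant, Theorem 2.1 suffices. Otherwise, take $N$ and $\check\kappa$ from Lemma B.1 and $r$ from (6), and put $A'=40A$. We may then assume that $r/A'$ exceeds any chosen universal constant. By Lemma B.1, the MSE of $\check\kappa$ under $\mathsf T_0$ is at most $A'/N$.

**A source with flat autocovariances.** The states are $(j,x)$, with $0\le j\le r$ and $x=\pm1$. For $j<r$, the source moves from $(j,x)$ to $(j+1,x)$ with probability $\frac14$. In all other cases it resets to $(0,\pm1)$ with a fair sign. Level $j$ has stationary mass $\varpi_04^{-j}$, where $\varpi_0\ge\frac34$.

Let $h(j,x)=xh_j$, with $h_0=1$ and $h_j=4^{j-r}$ for $j\ge1$. A reset destroys the correlation, so $\gamma_k=0$ for $k>r$. For $1\le k\le r$,
$$\gamma_k=\varpi_04^{-r}\sum_{j=0}^{r-k}h_j\ \in\ \varpi_04^{-r}\big[1,\tfrac43\big].$$

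Compare this source with the source $h\equiv0$, whose outputs are those of $\mathsf T_0$. Take $\eta=\frac14\log(r/A')$. Since $N\ge4^{18r}$, we have $N|\gamma|_2^6\ge r^3\ge\eta$, where $\gamma=(\gamma_k)_{k\ge1}$.

Lemma B.2 now gives a fast chain with at most $8r\le S$ states. Let $\mathbb P_1$ be its output law and $\kappa_1$ its asymptotic variance, and let $\mathbb P_0$ be the output law of $\mathsf T_0$. With $D=|\kappa_1-1|$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\eta,\qquad D^2\ge\frac{\eta r}{12N}.$$

**The two risks conflict.** Suppose the MSE under $\mathbb P_1$ were at most $D^2/8$. The event $\mathcal A=\{|\check\kappa-\kappa_1|\le D/2\}$ would then have $\mathbb P_1(\mathcal A)\ge\frac12$.

Data processing gives $\eta\ge\frac12\log(1/\mathbb P_0(\mathcal A))-\log2$, so $\mathbb P_0(\mathcal A)\ge e^{-2\eta}/4$. The MSE under $\mathsf T_0$ would be at least
$$\frac{D^2e^{-2\eta}}{16}\ge\frac{A'}N\cdot\frac{\eta}{192}\sqrt{\frac r{A'}}>\frac{A'}N,$$
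a contradiction. Hence the MSE under $\mathbb P_1$ exceeds $D^2/8\ge c\Lambda\log(e+\Lambda/A)/N$. Lemma B.1 completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

Both choices of radii satisfy $t_{l+1}\le8t_l$. Suppose that, for some $1\le l^*\le L$,
$$\|\hat\kappa_l-\kappa\|_{12l}\le t_l/2\qquad(l^*\le l\le L). \tag{7}$$
Markov's inequality then gives $\mathbb P(\kappa\notin I_l)\le2^{-12l}$ for these $l$.

Let $J$ be the least $l\ge l^*$ with $\kappa\in I_l\cap\dots\cap I_L$, and put $J=L+1$ if there is none. If $J\le L$, then both $\tilde\kappa$ and $\kappa$ lie in $I_J$, so the error is at most $2t_J$. If $J=L+1$, then $\tilde\kappa\in I_L$ and $\kappa\notin I_L$, so the error is at most $2|\hat\kappa_L-\kappa|$.

For $l\ge l^*$, the event $J=l+1$ implies $\kappa\notin I_l$. Using the Cauchy–Schwarz inequality for the last term, we obtain
$$\mathbb E(\tilde\kappa-\kappa)^2\le4t_{l^*}^2+4\sum_{l=l^*}^{L-1}2^{-12l}t_{l+1}^2+2^{-6L}t_L^2\le6t_{l^*}^2 .$$

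For part (a), take $l^*=\max\{1,\lceil\log_2d_N(\sigma)\rceil\}$. Once $N$ exceeds a universal constant, $12L(40\cdot2^L)^4\le N$, and Theorem 3.1(a) gives (7). For smaller $N$, clipping suffices.

For part (b), take $l^*=\lceil\log_2\max\{S,\tau\}\rceil$. The assumption on $n$ ensures that $l^*\le L$, and that $12l(40\cdot2^l)^4\le\lfloor n/2^l\rfloor$ for all $l\le L$. For $l\ge l^*$, the mixing time is at most $2^l$, and the product of the first $2^l$ singular values vanishes. Theorem 3.1(a), applied with batch size $2^l$, again gives (7). ∎
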